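# A Hille–Yosida Theorem for Convex Bifunctions on Reflexive Spaces

Claude

*Autonomous unpublished manuscript*

1\. **Introduction.** A convex program that unfolds in time can be described by the least cost $F_t(x,y)$ of passing from a state $x$ to a state $y$ in $t$ units of time. If the rules do not change with time, the principle of optimality reads

$$F_{s+t}(x,z)=\inf_y\{F_s(x,y)+F_t(y,z)\}. \tag{1.1}$$

In Rockafellar's terminology [**15**], each $F_t$ is a convex bifunction, with the initial state as the perturbation. Equation (1.1) is the semigroup law $F_{s+t}=F_tF_s$ for the multiplication of bifunctions [**16**, §38]. The "convex algebra" of [**15**] treats a bifunction $F$ like a linear transformation, with

$$\langle Fx,q\rangle=\sup_y\{\langle y,q\rangle-F(x,y)\} \tag{1.2}$$

in place of the bilinear form. This is the greatest profit obtainable from $x$ when the final state is sold at prices $q$.

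There are two familiar sources of solutions to (1.1). A semigroup of linear operators $T(t)$ gives one, in which $F_t$ is the indicator of the graph of $T(t)$. A problem of Lagrange gives another, in which $F_t(x,y)$ is the least value of $\int_0^t L(\xi,\dot\xi)\,ds$ over arcs from $x$ to $y$. For linear operators, the Hille–Yosida theorem says that each strongly continuous semigroup is determined by a generator, and it identifies the generators by bounds on the powers of their resolvents. Our purpose is to prove the corresponding theorem of convex algebra.

Let the states form a real reflexive Banach space $X$. We call a family of closed proper convex functions $F_t$ on $X\times X$, $t>0$, a *continuous semigroup* if it satisfies (1.1) and

$$\langle F_tx,q\rangle \text{ is bounded when } t,\ x\in X,\ q\in X^* \text{ are bounded}, \tag{1.3}$$

$$\lim_{t\downarrow0}\langle F_tx,q\rangle=\langle x,q\rangle\quad\text{for all }x,q. \tag{1.4}$$

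Our first result is that *every continuous semigroup comes from a problem of Lagrange*. The quotients $F_t(x-tv,x)/t$ converge in Mosco's sense to a closed proper convex function $L(x,v)$, the *generator*. The semigroup is the value of the problem of Lagrange for $L$, and its adjoint is obtained from the dual problem. Both problems have optimal arcs when their values are finite. The arcs are weakly continuous, and the integral is extended to them in §3.

The main result identifies the generators. The *resolvent* of $L$ is the bifunction

$$J_h(x,y)=hL\big(y,(y-x)/h\big),\qquad h>0. \tag{1.5}$$

*A closed proper convex function $L$ generates a continuous semigroup if and only if it is densely defined and $\langle J_h^kx,q\rangle$ stays bounded as $h\downarrow0$, uniformly for bounded $kh$, $x$, $q$.* The semigroup is then given by an exponential formula.

Thus a bound on the values of the discrete programs yields optimal arcs, equilibrium prices and the absence of a duality gap in continuous time. No underlying linear evolution equation and no compact embedding is assumed. We also show that every stable, consistent discretization of a densely defined $L$ converges. For contraction semigroups on Hilbert space, the resolvent bound reduces to two pointwise inequalities.

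Condition (1.3) is the counterpart of boundedness for operators. It requires every initial state to be feasible and the cost to grow faster than linearly in the final state. It allows unbounded operators and boundary controls, but it excludes impulses and the confinement of the state to a proper closed subset. Reflexivity cannot be dropped from the first result, as an example in $c_0$ will show. This is a departure from the linear theory.

The closest earlier work is Rockafellar's paper [**18**] on the semigroups generated by problems of Lagrange in $R^n$. The dual Lagrangian used below is also his [**17**], and the finite-dimensional theory was developed further by Rockafellar and Wolenski [**19**]. Barbu and Precupanu [**3**] treat convex control in infinite dimensions, starting from a given linear evolution. Salamon [**20**] and Weiss [**21**] recover generating operators for abstract linear control systems, and multivalued linear generators are studied in [**1**].

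The nonlinear semigroup theories of Kōmura [**12**] and Crandall and Liggett [**7**] concern single-valued maps. So do the theories of convex semigroups on function lattices in [**8**] and [**4**], the latter of which also defines its generator by a variational limit. We know of no earlier characterization of the generators of semigroups of convex bifunctions in infinite dimensions.

From the linear theory [**10**] we borrow two devices, averaging over time shifts and averaging against the gamma distribution. The Cauchy estimates of that theory are replaced here by duality: weak limits of the discrete primal and dual solutions certify each other's optimality.

2\. **Semigroups and their adjoints.** We identify a bifunction with its graph function and write $|\cdot|$ for all norms. From [**9**] we use the biconjugate theorem and the weak closedness of closed convex sets. We also use Fenchel's duality theorem and the sum rule for subgradients, in the case where one function is continuous at a point at which both are finite.

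For a closed proper convex $F$, put

$$F^\#(p,q)=\sup_{x,y}\{\langle y,q\rangle-\langle x,p\rangle-F(x,y)\}.$$

In the notation of [**15**], this is the inverse adjoint $F^*_*$.

Let $(F_t)$ be a continuous semigroup. The concave function $x\mapsto\langle F_tx,q\rangle$ is locally bounded, hence continuous. Therefore

$$\langle F_tx,q\rangle=\min_p\{\langle x,p\rangle+F_t^\#(p,q)\}, \tag{2.1}$$

and Fenchel's theorem gives

$$F^\#_{s+t}(p,q)=\sup_{x,y}\{\langle F_ty,q\rangle-F_s(x,y)-\langle x,p\rangle\}=\min_{p'}\{F_s^\#(p,p')+F_t^\#(p',q)\}.$$

Set $F_t'(q,p)=F_t^\#(p,q)$. By (2.1), $\langle F'_tq,x\rangle=-\langle F_t(-x),q\rangle$, so $(F'_t)$ is a continuous semigroup on $X^*$. Statements about states thus have counterparts for prices, with time reversed. This is what we shall mean by *symmetry*.

The next estimate will be needed in both continuous and discrete time. Let $\Phi_t$ be convex functions on $X\times X$, given for all $t>0$ or for the positive multiples of some step. Write

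$$B(r)=\sup\{|\langle\Phi_tx,q\rangle| : t,|x|,|q|\le r\}.$$

A *path* for $\Phi$ is a pair of functions $\xi(t)\in X$, $c(t)\in R$, defined on a set of times in $[0,T]$ containing $0$ and $T$, such that $c(0)=0$ and

$$\Phi_{t-s}(\xi(s),\xi(t))\le c(t)-c(s)\qquad(s<t). \tag{2.2}$$

**Lemma 1.** *Let $r\ge1$, $B(r)\le\beta<\infty$ and $B(r+2\beta)\le\beta'<\infty$. There is a constant $C$, depending only on $r,\beta,\beta'$, such that every path with $0<T\le r$ satisfies*

$$r|\xi(t)|\le c(T)+C(1+|\xi(0)|),$$

$$-C(1+|\xi(0)|)\le c(t)\le c(T)+C(1+|\xi(t)|).$$

*Proof.* Let $t,|q|\le r$. The function $\langle\Phi_t\,\cdot,q\rangle$ is concave, and its absolute value is at most $\beta$ on the unit ball. Concavity along rays gives $\langle\Phi_tx,q\rangle\le2\beta(1+|x|)$ for all $x$. Hence

$$\Phi_t(x,y)\ge r|y|-2\beta(1+|x|).$$

Apply this inequality between the times $t$ and $T$, and its version for $r+2\beta$ between $0$ and $t$. We get

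$$c(T)-c(t)\ge-2\beta(1+|\xi(t)|),\qquad c(t)\ge(r+2\beta)|\xi(t)|-C(1+|\xi(0)|).$$

These hold at the endpoints too if $C\ge r+2\beta$. They give the second assertion, and their sum gives the first after $C$ is enlarged. ∎

3\. **Dual problems of Lagrange.** A *Lagrangian* is a closed proper convex function $L$ on $X\times X$. It is *densely defined* if the convex set

$$\operatorname{dom}L=\{x : L(x,v)<\infty\text{ for some }v\}$$

is dense. The *dual Lagrangian* is

$$M(p,w)=\sup_{x,v}\{\langle x,w\rangle+\langle v,p\rangle-L(x,v)\}.$$

Reversing time replaces $M(p,w)$ by $M(p,-w)$, whose own dual is $L(-x,v)$. Symmetry therefore applies to Lagrangians as well. Direct calculation gives

$$J_h^\#(p,q)=hM\big(p,(q-p)/h\big). \tag{3.1}$$

An *arc* is a weakly continuous function $\xi$ on a compact interval. Vector integrals will be understood weakly. Put

$$L[s,t]=(t-s)\,L\left(\frac1{t-s}\int_s^t\xi,\ \frac{\xi(t)-\xi(s)}{t-s}\right).$$

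The *action* $A_L(\xi)$ is the supremum of $\sum_i L[t_{i-1},t_i]$ over all partitions of the interval. By convexity these sums increase under refinement. The action is thus additive over adjacent intervals, and it is convex in $\xi$.

If $\xi$ is absolutely continuous, then $A_L(\xi)=\int L(\xi,\dot\xi)\,dt$. One inequality is Jensen's. The other follows from Fatou's lemma along fine partitions, after an affine minorant has been subtracted from $L$. If $L$ is the indicator of the graph of a closed linear operator $A$, finite action means that $\xi$ solves $\dot\xi=A\xi$ in the usual integrated sense.

Let $\xi$ have finite action on $[0,T]$, and let its *running cost* $c(t)$ be the action over $[0,t]$. Whenever $M(p,w)$ is finite,

$$\langle\xi(t)-\xi(s),p\rangle+\int_s^t\langle\xi,w\rangle-(t-s)M(p,w)\le L[s,t]\le c(t)-c(s). \tag{3.2}$$

So $c$ is the sum of a continuous function and a nondecreasing one, and $c(t-)\le c(t)\le c(t+)$. On the other hand, $L[s,t]$ is lower semicontinuous in $(s,t)$, and so is the action over $[s,t]$. Applied to $[0,t]$ and $[t,T]$, this gives the reverse inequalities. *The running cost is therefore continuous.*

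Let $g\ge0$ be continuously differentiable with $\int_0^Tg=1$, and define Stieltjes integrals through integration by parts. Integrating $g$ against the nondecreasing function furnished by (3.2), and then taking the supremum over $(p,w)$, we obtain

$$L\left(\int g\,\xi\,dt,\ \int g\,d\xi\right)\le\int g\,dc. \tag{3.3}$$

Weak duality needs some care, since the pairing of two weakly continuous arcs need not be continuous.

**Lemma 2.** *Suppose that an arc of finite action starts from every point of $X$. Then all arcs $\xi$ in $X$ and $\pi$ in $X^*$ on $[0,T]$ satisfy*

$$A_L(\xi)+A_M(\pi)\ge\langle\xi(T),\pi(T)\rangle-\langle\xi(0),\pi(0)\rangle.$$

*Proof.* We may suppose that both actions are finite. Continue $\xi$ beyond $T$ with finite action, and let $c,d$ be the running costs. Let $\xi_\delta(t)$ be the mean of $\xi$ over $[t,t+\delta]$, and $\pi_\eta(t)$ the mean of $\pi$ over $[t-\eta,t]$. These means are Lipschitz in norm and weakly differentiable, so

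$$\frac d{dt}\langle\xi_\delta,\pi_\eta\rangle\le L(\xi_\delta,\dot\xi_\delta)+M(\pi_\eta,\dot\pi_\eta)\le\frac{c(t+\delta)-c(t)}\delta+\frac{d(t)-d(t-\eta)}\eta.$$

Integrate over $[\eta,T]$, let $\eta\downarrow0$, and only then let $\delta\downarrow0$. In each limit, one factor of each boundary term converges in norm and the other converges weakly. Continuity of $c$ and $d$ finishes the proof. ∎

For Lagrangians, $L_n\to L$ will denote *Mosco convergence*. This means that

(M1) $\liminf L_n(z_n)\ge L(z)$ whenever $z_n\rightharpoonup z$ weakly;

(M2) each $z$ is the norm limit of points $z_n$ with $\limsup L_n(z_n)\le L(z)$.

Mosco's theorem [**14**] says that closed proper convex functions on a reflexive space converge in this sense exactly when their conjugates do. Thus $L_n\to L$ is equivalent to $M_n\to M$.

A *chain* of step $h$ for $L$ is a sequence $x_0,\dots,x_k$ with finite running costs $c(jh)=\sum_{i\le j}J_h(x_{i-1},x_i)$. It is a path for the powers of $J_h$. We also regard it as a step function, equal to $x_j$ on $((j-1)h,jh]$. Then (3.2) holds whenever $s$ and $t$ are grid times, that is, multiples of $h$. For an arc we set $h=0$ and count every time as a grid time.

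**Lemma 3.** *Let $L_n\to L$, with $M$ densely defined. Let $\xi_n$ be arcs or chains for $L_n$ on $[0,T_n]$, with steps tending to zero and $T_n\to T<\infty$. Suppose that the $\xi_n$ and their running costs $c_n$ are uniformly bounded.*

(a) *If $t_n-s_n\to0$, then $\xi_n(t_n)-\xi_n(s_n)\rightharpoonup0$.*

(b) *If $T>0$, there are a subsequence and an arc $\xi$ on $[0,T]$ such that $\xi_n(t_n)\rightharpoonup\xi(t)$ whenever $t_n\to t$. Along this subsequence, $A_L(\xi)\le\liminf c_n(T_n)$.*

*Proof.* Let $R$ bound $|\xi_n|$ and $|c_n|$. In (a) we may take $s_n\le t_n$ to be grid times. Write $\Delta_n=\xi_n(t_n)-\xi_n(s_n)$.

If $M(p,w)<\infty$, choose $(p_n,w_n)\to(p,w)$ with $M_n(p_n,w_n)\to M(p,w)$. Then (3.2) gives $\limsup\langle\Delta_n,p\rangle\le2R$. Since $|\Delta_n|\le 2R$ and $\operatorname{dom}M$ is dense, this holds for every $p\in X^*$. Replacing $p$ by large multiples of $\pm p$ proves (a).

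The same argument applies to every subsequence. Hence, for each $p$,

$$\lim_{\delta\downarrow0}\ \limsup_n\ \sup_{|t-s|\le\delta}|\langle\xi_n(t)-\xi_n(s),p\rangle|=0.$$

Choose a subsequence converging weakly at each rational time in $[0,T)$. The displayed equicontinuity gives the convergence in (b) and the weak continuity of the limit. Means over converging intervals then converge weakly, by bounded convergence. Approximate any partition of $[0,T]$ by grid partitions of $[0,T_n]$, and apply (M1) to each term. This bounds the action. ∎

4\. **The generator of a semigroup.** We say that a Lagrangian $L$ *represents* $(F_t)$ if, with arcs taken on $[0,t]$,

$$\begin{aligned}F_t(x,y)&=\inf\{A_L(\xi):\xi(0)=x,\ \xi(t)=y\},\\ F_t^\#(p,q)&=\inf\{A_M(\pi):\pi(0)=p,\ \pi(t)=q\}.\end{aligned} \tag{4.1}$$

**Theorem 1.** *Let $(F_t)$ be a continuous semigroup on a reflexive Banach space. As $t\downarrow0$, the functions*

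$$L_t(x,v)=F_t(x-tv,x)/t$$

*converge in Mosco's sense to a Lagrangian $L$, the generator. It is the only Lagrangian that represents $(F_t)$. Both $L$ and $M$ are densely defined, and the infima in* (4.1) *are attained when finite.*

*Proof.* We construct paths, prove that they are weakly continuous, and then define $L$ from their averages.

*Existence of paths.* Let $F_T(x,y)<\infty$ and $0<\varepsilon\le1$. By (1.1), on each finite set of times there is a path from $x$ to $y$ with $c(T)\le F_T(x,y)+\varepsilon$. Lemma 1 confines its values to a fixed ball of $X\times R$, and this ball is weakly compact. Each inequality (2.2) defines a closed subset of the product of such balls indexed by $[0,T]$.

Tychonoff's theorem therefore gives a path from $x$ to $y$ on all of $[0,T]$, with $c(T)=F_T(x,y)$. From now on in this proof, paths are defined on whole intervals. By (1.3), one starts from every $x$. By symmetry there are *dual paths* $(\pi,d)$, satisfying

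$$F^\#_{t-s}(\pi(s),\pi(t))\le d(t)-d(s),$$

that realize each finite value of $F_T^\#$, and one ends at every $q$. All paths and dual paths are bounded, by Lemma 1.

*Weak continuity.* Let $Q$ be the convex set of those $q$ for which there is a constant $C$ with

$$\langle F_\tau x,q\rangle\le\langle x,q\rangle+C\tau(1+|x|)\qquad(x\in X,\ 0<\tau\le1). \tag{4.2}$$

We claim that $Q$ is dense. Given any $q$, take a dual path on $[0,2]$ ending at $q$. For all $x,y$ and $\tau\le s\le2$,

$$\langle y,\pi(s)\rangle-F_\tau(x,y)\le\langle x,\pi(s-\tau)\rangle+d(s)-d(s-\tau). \tag{4.3}$$

Take $s=2$ and the supremum over $y$. By (1.4),

$$\liminf_{\tau\downarrow0}\langle x,\pi(2-\tau)-q\rangle\ge-2\sup|d|$$

for every $x$. Scaling $x$ shows that $\pi(2-\tau)\rightharpoonup q$.

We do not yet know that $\pi$ is measurable. We therefore use Banach's positive, linear, translation-invariant extension of the Riemann integral to all bounded functions of bounded support on $R$ [**2**]. With this integral, let $\bar\pi(t)$ and $\bar d(t)$ be the means over $[t-\delta,t]$, where $0<\delta\le1$. They are Lipschitz on $[1,2]$. Averaging (4.3) gives

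$$\langle F_\tau x,\bar\pi(2)\rangle\le\langle x,\bar\pi(2-\tau)\rangle+\bar d(2)-\bar d(2-\tau),$$

so $\bar\pi(2)\in Q$. As $\delta\downarrow0$ these points converge weakly to $q$. Since $Q$ is convex, the claim follows.

For a path $(\xi,c)$ and $q\in Q$, inequality (4.2) gives

$$\langle\xi(t)-\xi(s),q\rangle\le c(t)-c(s)+C'(t-s)\qquad(0<t-s\le1).$$

Density and scaling, as in Lemma 3(a), show that $\xi$ is weakly continuous. The same inequality then shows that $c$ is a continuous function plus a nondecreasing one. By symmetry, both conclusions hold for dual paths.

*Construction of $L$.* To a path and a subinterval $[a,b]$ attach the triple

$$(\bar x,v,\alpha)=\frac1{b-a}\left(\int_a^b\xi,\ \ \xi(b)-\xi(a),\ \ c(b)-c(a)\right).$$

Attach $(\bar p,w,\gamma)$ in the same way to a dual path and a subinterval $[a',b']$. We assert that any two such triples satisfy

$$\langle\bar x,w\rangle+\langle v,\bar p\rangle\le\alpha+\gamma. \tag{4.4}$$

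Indeed, the definition of $F_\tau^\#$ gives

$$\langle\xi(s+\tau),\pi(s'+\tau)\rangle-\langle\xi(s),\pi(s')\rangle\le c(s+\tau)-c(s)+d(s'+\tau)-d(s').$$

Average independently over $s\in[a,b-\tau]$ and $s'\in[a',b'-\tau]$, and divide by $\tau$. If $x^-,p^-$ are the unshifted means and $x^+,p^+$ the shifted ones, the left side becomes

$$\left\langle\frac{x^+-x^-}\tau,\ p^+\right\rangle+\left\langle x^-,\ \frac{p^+-p^-}\tau\right\rangle.$$

As $\tau\downarrow0$, the means converge in norm and the quotients converge weakly to $v$ and $w$. The right side has limit at most $\alpha+\gamma$, because $c(b-)-c(a+)\le c(b)-c(a)$, and likewise for $d$. This proves (4.4).

Now define

$$L(x,v)=\sup\{\langle x,w\rangle+\langle v,\bar p\rangle-\gamma\},$$

the supremum being over all dual triples. By (4.4), $L(\bar x,v)\le\alpha$ for every primal triple, so $L$ is a Lagrangian. By construction, $M(\bar p,w)\le\gamma$ for every dual triple. Hence every path has $A_L(\xi)\le c(T)$ and every dual path has $A_M(\pi)\le d(T)$. The infima in (4.1) are therefore at most $F_t$ and $F_t^\#$.

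Lemma 2 now applies. Pairing any arc $\xi$ from $x$ to $y$ with the dual paths gives

$$A_L(\xi)\ge\sup_{p,q}\{\langle y,q\rangle-\langle x,p\rangle-F_t^\#(p,q)\}=F_t(x,y).$$

Pairing any dual arc from $p$ to $q$ with the primal paths likewise gives $A_M(\pi)\ge F_t^\#(p,q)$. Thus (4.1) holds, with attainment.

*Identification of $L$.* Let $L$ be any Lagrangian representing $(F_t)$. An arc of finite action starts from each $x$. Its means over $[0,s]$ lie in $\operatorname{dom}L$ and converge weakly to $x$ as $s\downarrow0$. So $L$ is densely defined, and by symmetry so is $M$.

Let $t_n\downarrow0$, $(x_n,v_n)\rightharpoonup(x,v)$ and $L_{t_n}(x_n,v_n)<\alpha$. Take arcs from $x_n-t_nv_n$ to $x_n$ with action less than $t_n\alpha$. By Lemmas 1 and 3(a), their means $\bar x_n$ converge weakly to $x$. Since $L(\bar x_n,v_n)\le\alpha$, we get $L(x,v)\le\alpha$. This proves (M1) for $L_t$. By symmetry, (M1) also holds for the dual Lagrangians

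$$M_t(p,w)=F_t^\#(p,p+tw)/t$$

and their proposed limit $M$.

Suppose (M2) fails at $z=(x,v)$. Then $L(z)<\infty$, and for some $\varepsilon>0$ and some $t_n\downarrow0$ we have $L_{t_n}\ge L(z)+\varepsilon$ on the $\varepsilon$-ball about $z$. Any one $q\in Q$ supplies, through (4.2), a uniform bound $L_t(z')\ge-C(1+|z'|)$ for $t\le1$. Consequently, for a large fixed $N$,

$$L_{t_n}(z')\ge L(z)+\varepsilon-N|z'-z|\quad\text{for all }z'.$$

Fenchel's theorem gives functionals $\zeta_n$ with $|\zeta_n|\le N$ and

$$L_{t_n}^*(\zeta_n)\le\langle z,\zeta_n\rangle-L(z)-\varepsilon.$$

Pass to a weakly convergent subsequence and use (M1) for the duals. The result is $L^*(\zeta)+L(z)\le\langle z,\zeta\rangle-\varepsilon$, which is impossible. Hence $L_t\to L$. This also proves that the representing Lagrangian is unique. ∎

Combining Theorem 1 with (2.1) and the coercivity in Lemma 1 gives

$$\langle F_tx,q\rangle=\max_{\xi(0)=x}\{\langle\xi(t),q\rangle-A_L(\xi)\}=\min_{\pi(t)=q}\{\langle x,\pi(0)\rangle+A_M(\pi)\}. \tag{4.5}$$

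For a minimizing $\pi$, the price $\pi(0)$ is a Kuhn–Tucker vector in the sense of [**15**]. It belongs to the program of minimizing $A_L(\xi)-\langle\xi(t),q\rangle$, perturbed in its initial state.

To see that the theorem can fail without reflexivity, take the complex space $c_0$, regarded as a real space. Put $\lambda_n=-n+in^2$, and let $F_t$ be the indicator of the set of $(x,y)$ such that

$$|y_n-1-e^{\lambda_nt}(x_n-1)|\le2(1-e^{-nt})\quad\text{for all }n.$$

These relations compose correctly in each coordinate. For fixed positive times and given endpoints in $c_0$, the intermediate coordinate can be chosen to be $0$ for all large $n$. So (1.1) holds in $c_0$. In the same way, every $x$ has an admissible $y\in c_0$. All admissible $y$ satisfy $|y|\le|x|+4$, and each coordinate $y_n$ tends to $x_n$ as $t\downarrow0$, uniformly in the choice of $y$. This gives (1.3) and (1.4).

If (4.1) held, there would be an arc on $[0,1]$ obeying these relations between any two times. Its coordinates would be Lipschitz, with

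$$|\dot\xi_n-\lambda_n(\xi_n-1)|\le2n\quad\text{almost everywhere}.$$

Integrating and dividing by $\lambda_n$ gives $\int_0^1\xi_n\,dt\to1$. But $\xi$ is bounded and takes values in $c_0$, so these integrals tend to $0$. No Lagrangian represents this semigroup.

5\. **Resolvents and product formulas.** We can now state the main result.

**Theorem 2.** *A Lagrangian $L$ on a reflexive Banach space is the generator of a continuous semigroup if and only if it is densely defined and, for every $r>0$,*

$$\limsup_{h\downarrow0}\ \sup\{|\langle J_h^kx,q\rangle| : k\ge1,\ kh\le r,\ |x|\le r,\ |q|\le r\}<\infty. \tag{5.1}$$

*The semigroup is then unique, and*

$$\langle F_tx,q\rangle=\lim_{k\to\infty}\langle J_{t/k}^kx,q\rangle. \tag{5.2}$$

Uniqueness follows from Theorem 1. We prove sufficiency in a stronger form, modelled on Chernoff's product formula [**6**], which lets the Lagrangian change with the step. Any closed proper convex bifunction $S_n$ is the resolvent, at step $h_n$, of the Lagrangian

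$$L_n(x,v)=S_n(x-h_nv,x)/h_n.$$

Given $h_n\downarrow0$, call the sequence $S_n$ *consistent* with $L$ if $L_n\to L$. Call it *stable* if (5.1) holds with $S_n$, $h_n$ and $n\to\infty$ in place of $J_h$, $h$ and $h\downarrow0$.

**Theorem 3.** *On a reflexive Banach space, let $S_n$ be stable and consistent with a densely defined Lagrangian $L$. Then $L$ generates a continuous semigroup, and*

$$\langle S_n^{k_n}x,q\rangle\to\langle F_tx,q\rangle\quad\text{whenever }k_nh_n\to t>0.$$

*Proof.* Fix $x,q,t$, and write $k=k_n$ and $V_n=\langle S_n^kx,q\rangle$. This is the supremum of $\langle x_k,q\rangle-c(kh_n)$ over the chains for $L_n$ that start at $x$.

Take $r>\max(t,|x|,|q|+1)$. For large $n$, stability and Lemma 1 bound this objective by $C-\max_j|x_j|$, with $C$ independent of $n$. The objective is weakly upper semicontinuous and the $V_n$ are bounded. So optimal chains exist, and their states and running costs are bounded by a fixed $R$.

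Put $\phi_j=\langle S_n^{k-j}\,\cdot,q\rangle$ for $j<k$, and $\phi_k=\langle\cdot,q\rangle$. For large $n$ these concave functions are uniformly bounded on the ball of radius $R+1$. Each $\phi_j$ is therefore continuous at $x_j$ and has supergradients there, all bounded independently of $j$ and $n$.

Choose a supergradient $p_0$ of $\phi_0$ at $x_0$. Suppose that a supergradient $p_{j-1}$ of $\phi_{j-1}$ at $x_{j-1}$ has been chosen. For all $u,y$,

$$\phi_j(y)-S_n(u,y)\le\phi_{j-1}(u)\le\phi_{j-1}(x_{j-1})+\langle u-x_{j-1},p_{j-1}\rangle,$$

with equality at $(x_{j-1},x_j)$. This pair thus minimizes $S_n(u,y)+\langle u,p_{j-1}\rangle-\phi_j(y)$. The sum rule yields a supergradient $p_j$ of $\phi_j$ at $x_j$ such that

$$S_n(x_{j-1},x_j)+S_n^\#(p_{j-1},p_j)=\langle x_j,p_j\rangle-\langle x_{j-1},p_{j-1}\rangle. \tag{5.3}$$

Necessarily $p_k=q$. By (3.1), the reversed sequence $p_k,\dots,p_0$ is a chain for $M_n(p,-w)$. Its running costs are bounded, by (5.3).

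Since $L$ is densely defined, Lemma 3 applies by symmetry to these price chains. It gives an arc $\pi$ of finite action ending at $q$. The means of $\pi$ near its end lie in $\operatorname{dom}M$ and converge weakly to $q$. As $q$ was arbitrary, $M$ is densely defined.

We may now apply Lemma 3 to the state chains as well. Along a subsequence on which $V_n\to V$, summing (5.3) and passing to the limit gives arcs with $\xi(0)=x$, $\pi(t)=q$ and

$$\langle x,\pi(0)\rangle+A_M(\pi)\le V\le\langle\xi(t),q\rangle-A_L(\xi). \tag{5.4}$$

In particular, an arc of finite action starts from every $x$. Lemma 2 then says that the right side of (5.4) is at most the left side for *all* arcs with $\xi(0)=x$ and $\pi(t)=q$.

Define $F_t$ and $G_t$ by the two infima in (4.1). We have shown that

$$V=\langle F_tx,q\rangle=\min_p\{\langle x,p\rangle+G_t(p,q)\}. \tag{5.5}$$

This value does not depend on the subsequence, so the whole sequence $V_n$ converges.

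It remains to check the properties of $F_t$. Stability and (5.5) give (1.3), and hence properness. Convexity and (1.1) follow from the corresponding properties of the action. Arcs with converging endpoints and action bounded above satisfy the hypotheses of Lemma 3, by Lemma 1. Thus $F_t$ is closed.

By (5.5), the reversed family $G_t$ has bounds of the form (1.3) too, so the same argument shows that $G_t$ is closed. Taking conjugates in (5.5) now gives $G_t=F_t^\#$.

Finally, fix arcs of finite action on $[0,1]$ with $\xi(0)=x$ and $\pi(1)=q$, and let $c,d$ be their running costs. For $0<t\le1$,

$$\langle\xi(t),q\rangle-c(t)\le\langle F_tx,q\rangle\le\langle x,\pi(1-t)\rangle+d(1)-d(1-t).$$

This proves (1.4). So $L$ represents a continuous semigroup, and by Theorem 1 it is the generator. ∎

Taking $L_n=L$ proves the sufficiency in Theorem 2, together with (5.2).

For necessity, the linear theory writes the resolvent as a Laplace transform. Here we have no exponential bound at large times, so we truncate the transform and then remove the resulting error.

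**Lemma 4.** *Let $L$ generate a continuous semigroup. For each $r\ge1$ there is a constant $C_r\ge r$ with the following property for all sufficiently small $h$. If $|y_0|\le r$ and $kh\le r$, there are pairs $(y_j,v_j)$, $1\le j\le k$, such that*

$$|y_j|\le C_r,\qquad\sum_jhL(y_j,v_j)\le C_r,\qquad\sum_j|y_j-y_{j-1}-hv_j|\le\tfrac14.$$

*Proof.* By (1.3), (4.1) and Lemma 1, there is an arc $\xi$ from $y_0$ on $[0,2r]$ whose states and running cost are bounded by a constant $R$ depending only on $r$.

Let $\tau_j$ be a sum of $j$ independent exponential random variables of mean $h$, with $\tau_0=0$. For $j\ge1$ let $g_j$ be its density, and put $m_j=P(\tau_j\le2r)$. Markov's inequality for $e^{\tau_j/(2h)}$ gives

$$1-m_j\le2^je^{-r/h}\le\theta:=(2/e)^{r/h}\qquad(j\le k).$$

Let $x_j$ and $c_j$ be the expectations of $\xi$ and $c$ at the time $\min(\tau_j,2r)$. Since $P(\tau_j>s)-P(\tau_{j-1}>s)=hg_j(s)$, integration by parts gives

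$$x_j-x_{j-1}=h\int_0^{2r}g_j\,d\xi,\qquad c_j-c_{j-1}=h\int_0^{2r}g_j\,dc.$$

Set

$$y_j=\frac1{m_j}\int_0^{2r}g_j\,\xi\,dt,\qquad v_j=\frac{x_j-x_{j-1}}{hm_j}.$$

Then $|y_j|\le R$, and (3.3) yields $hL(y_j,v_j)\le(c_j-c_{j-1})/m_j$. Each of the quantities

$$y_j-x_j,\qquad hv_j-(x_j-x_{j-1}),\qquad(m_j^{-1}-1)(c_j-c_{j-1})$$

is $O(R\theta)$. Since $k\theta\le(r/h)\theta\to0$, summation proves the lemma. ∎

*Proof of necessity in Theorem 2.* Density was proved in Theorem 1. Fix $r\ge1$, let $|x|,|q|,kh\le r$, and take $h$ small enough for the finitely many uses of Lemma 4 below.

We begin with the lower bound. Put $C=C_r+C_{C_r+1}$. Consider all systems $(y_j,v_j)_{j=1}^k$ with

$$y_0=x,\qquad|y_j|\le C,\qquad\sum_j hL(y_j,v_j)\le C.$$

Let $D\subset X^k$ be the set of their error vectors $e_j=y_j-y_{j-1}-hv_j$. It is convex, and it is closed by weak compactness and lower semicontinuity.

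Choose an index $i$ and a vector $u$ with $|u|\le1$. Use Lemma 4 for $i-1$ steps from $x$, and then again for the remaining steps from $y_{i-1}+u$. The resulting element of $D$ is within $\frac12$, in the norm $\sum|e_j|$, of the vector having $u$ in place $i$ and zero elsewhere.

If $0\notin D$, separation gives $f_1,\dots,f_k\in X^*$ with $\max_j|f_j|=1$ and $\sum_j\langle e_j,f_j\rangle>0$ on $D$. Choose $i$ and $u$ with $\langle u,f_i\rangle=-1$. The element just constructed makes this sum at most $-\frac12$, a contradiction. Hence $0\in D$, which means that there is an exact chain with the stated bounds. Therefore

$$\langle J_h^kx,q\rangle\ge-C(1+r).$$

For the upper bound, apply Lemma 4 by symmetry. It gives $p_0,\dots,p_k=q$ and $w_1,\dots,w_k$ with

$$|p_j|\le C_r,\qquad\sum_j hM(p_{j-1},w_j)\le C_r,\qquad\sum_j|p_j-p_{j-1}-hw_j|\le1,$$

where $C_r$ has been enlarged if necessary. Take any chain $x_0,\dots,x_k$, with total cost $a$, and let $N=\max_j|x_j|$. Sum the inequalities

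$$J_h(x_{j-1},x_j)+hM(p_{j-1},w_j)\ge\langle x_j,hw_j\rangle+\langle x_j-x_{j-1},p_{j-1}\rangle,$$

and then maximize over $|q|\le r$. This gives

$$a\ge r|x_k|-C_r(1+|x_0|)-N. \tag{5.6}$$

The inequality also holds for a chain with no steps.

Split the chain at an index where $N$ is attained. Apply (5.6) to the second part, and its version for $\rho=r+C_r+2$ to the first part. Addition gives

$$a\ge rN-C_r-C_\rho(1+|x_0|).$$

Thus $\langle J_h^kx,q\rangle\le C_r+C_\rho(1+r)$, and (5.1) is proved. ∎

If $L$ is the indicator of the graph of a closed linear operator $A$ and the resolvent exists, then $\langle J_h^kx,q\rangle=\langle(I-hA)^{-k}x,q\rangle$. Condition (5.1) is then the usual bound on resolvent powers. If instead $L(x,v)=|Cx|^2$ on that graph, where $C$ is continuous in the graph norm, the condition also requires a bound on

$$h\sum_{j\le k}|C(I-hA)^{-j}x|^2.$$

This is a finite-time form of the test of Grabowski and Callier [**11**] for admissible observation operators.

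6\. **Contractions on Hilbert space.** Let $X=X^*$ be a Hilbert space. Call a continuous semigroup a *contraction semigroup* if

$$|\langle F_tx,q\rangle|\le\tfrac12(|x|^2+|q|^2)\quad\text{for all }t,x,q. \tag{6.1}$$

For linear operators this says that $\|T(t)\|\le1$. The following result extends the criterion that an operator and its adjoint both be dissipative [**13**].

**Theorem 4.** *A Lagrangian $L$ on a Hilbert space generates a contraction semigroup if and only if it is densely defined and*

$$L(x,v)\ge\langle x,v\rangle,\qquad M(p,w)\ge-\langle p,w\rangle \tag{6.2}$$

*for all $x,v,p,w$.*

*Proof.* Suppose (6.1) holds. Taking $q=y$ in the upper bound and $x=-p$ in the lower bound gives

$$F_t(x,y)\ge\tfrac12|y|^2-\tfrac12|x|^2,\qquad F_t^\#(p,q)\ge\tfrac12|p|^2-\tfrac12|q|^2. \tag{6.3}$$

Therefore $L_t(x,v)\ge\langle x,v\rangle-\frac t2|v|^2$ and $M_t(p,w)\ge-\langle p,w\rangle-\frac t2|w|^2$. Theorem 1 and (M2) yield (6.2).

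Conversely, (6.2) and (3.1) imply that $J_h$ satisfies both inequalities in (6.3). The first one telescopes along chains and gives the upper bound in (6.1) for every power $J_h^k$. It also shows that

$$\psi(x)=\inf_y\{J_h(x,y)+\tfrac12|y|^2\}$$

is closed, proper and convex, with the infimum attained when finite. By Fenchel's theorem and the second inequality,

$$\psi^*(-p)=\min_q\{J_h^\#(p,q)+\tfrac12|q|^2\}\ge\tfrac12|p|^2.$$

Hence $\psi(x)\le\frac12|x|^2$. Iterating, we find a chain from $x$ whose cost is at most $\frac12|x|^2-\frac12|x_k|^2$. This gives the lower bound in (6.1) for $J_h^k$. Theorem 2 applies, and (5.2) carries both bounds over to $F_t$. ∎

For example, let $\varphi$ be any even, closed proper convex function with dense effective domain in $X$, and put

$$L(x,v)=\varphi(x)+\varphi^*(v).$$

This is the Lagrangian of the Brezis–Ekeland principle [**5**] for the gradient flow of $\varphi$. Here $M=L$, and (6.2) is Fenchel's inequality. One may take for $\varphi$ the $p$-Dirichlet integral or the total variation on $L^2$.

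For another example, take $X=L^2(0,1)$ and

$$L(x,v)=f(x(0))+g(x(1))\quad\text{if }x\in H^1(0,1),\ v=-x',$$

with $L=+\infty$ otherwise. This describes transport with a control at one end and a charge on the outflow at the other. Let $f$ and $g$ be closed convex functions on $R$ with $f(0)=0$, $f(u)\ge u^2/2$ and $0\le g(u)\le u^2/2$. Since $f$ may take the value $+\infty$, constraints on the control are allowed. Integration by parts gives

$$M(p,w)=f^*(p(0))+g^*(-p(1))\quad\text{if }p\in H^1(0,1),\ w=-p',$$

with $M=+\infty$ otherwise. On these domains,

$$\langle x,v\rangle=\tfrac12x(0)^2-\tfrac12x(1)^2,\qquad-\langle p,w\rangle=\tfrac12p(1)^2-\tfrac12p(0)^2,$$

so (6.2) holds. In both examples, the two inequalities (6.2) give the attained duality formula (4.5) and the convergence (5.2) of the discrete programs.

### References

1. W. Arendt, I. Chalendar and B. Moletsane, *Semigroups generated by multivalued operators and domain convergence for parabolic problems*, arXiv:2305.00500.

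2. S. Banach, *Sur le problème de la mesure*, Fund. Math. **4** (1923), 7–33.

3. V. Barbu and T. Precupanu, *Convexity and optimization in Banach spaces*, 4th ed., Springer, Dordrecht, 2012.

4. J. Blessing, R. Denk, M. Kupper and M. Nendel, *Convex monotone semigroups and their generators with respect to Γ-convergence*, arXiv:2202.08653.

5. H. Brezis and I. Ekeland, *Un principe variationnel associé à certaines équations paraboliques. Le cas indépendant du temps*, C. R. Acad. Sci. Paris Sér. A **282** (1976), 971–974.

6. P. R. Chernoff, *Note on product formulas for operator semigroups*, J. Funct. Anal. **2** (1968), 238–242.

7. M. G. Crandall and T. M. Liggett, *Generation of semi-groups of nonlinear transformations on general Banach spaces*, Amer. J. Math. **93** (1971), 265–298.

8. R. Denk, M. Kupper and M. Nendel, *Convex semigroups on $L^p$-like spaces*, arXiv:1909.02281.

9. I. Ekeland and R. Temam, *Convex analysis and variational problems*, North-Holland, Amsterdam, 1976.

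10. K.-J. Engel and R. Nagel, *One-parameter semigroups for linear evolution equations*, Springer, New York, 2000.

11. P. Grabowski and F. M. Callier, *Admissible observation operators. Semigroup criteria of admissibility*, Integral Equations Operator Theory **25** (1996), 182–198.

12. Y. Kōmura, *Differentiability of nonlinear semigroups*, J. Math. Soc. Japan **21** (1969), 375–402.

13. G. Lumer and R. S. Phillips, *Dissipative operators in a Banach space*, Pacific J. Math. **11** (1961), 679–698.

14. U. Mosco, *On the continuity of the Young–Fenchel transform*, J. Math. Anal. Appl. **35** (1971), 518–535.

15. R. T. Rockafellar, "Duality in nonlinear programming" in *Mathematics of the decision sciences*, Part 1, Lectures in Applied Mathematics 11, Amer. Math. Soc., Providence, 1968.

16. ———, *Convex analysis*, Princeton Univ. Press, Princeton, 1970.

17. ———, *Conjugate convex functions in optimal control and the calculus of variations*, J. Math. Anal. Appl. **32** (1970), 174–222.

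18. ———, *Semigroups of convex bifunctions generated by Lagrange problems in the calculus of variations*, Math. Scand. **36** (1975), 137–158.

19. R. T. Rockafellar and P. R. Wolenski, *Convexity in Hamilton–Jacobi theory* I, II, SIAM J. Control Optim. **39** (2000), 1323–1372.

20. D. Salamon, *Realization theory in Hilbert space*, Math. Systems Theory **21** (1989), 147–164.

21. G. Weiss, *Admissibility of unbounded control operators*, SIAM J. Control Optim. **27** (1989), 527–545.
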